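\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\def\b {\beta}
\def\e {\varepsilon}
\def\g {\gamma}
\def\w {\omega}
\def\X {\mathcal{X}}
\def\D {\mathcal{D}}
\def\RT {\mathcal{R}_T}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\LARGE \bf
Ensemble Control of Distributed Parameter Systems with Linear Parameter Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the approximate steering of a continuum of infinite-dimensional linear systems by one open-loop control, uniformly in a scalar parameter. We first consider $\dot X=\b AX+BU$, where $A$ generates a strongly continuous semigroup and $\b$ ranges over a compact interval of positive numbers. The control is assumed to be local, a property of interior controls that act on all components of a partial differential equation with smooth coefficients. We prove that this ensemble is controllable in finite time if and only if $A$ has dense range and one member is approximately controllable in finite time. Its minimal control time is then that of its slowest member. We next treat wave equations on a smooth bounded domain, controlled from any nonempty open set. If the smooth density is affine and nondecreasing in the parameter, and strictly increasing on the control region, the minimal time is again that of the slowest member. If it is analytic in the parameter, and affine with nonzero slope on the control region, the ensemble is still controllable in finite time.
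\end{abstract}

\section{Introduction}
An ensemble control is a single input that guides many similar systems at once, or one system whose parameters are uncertain. The subject arose in the design of pulses for spin populations \cite{LiKhaneja}. The same task occurs for waves in a medium of uncertain composition, for quantum particles with a spread of masses, and for transport at an unknown velocity. Each member of the ensemble is then a partial differential equation, and the actuator covers only part of the spatial domain.

For finite-dimensional members, Li and Qi \cite{LiQi} obtained rank conditions for the ensemble $\dot X=\b AX+BU$ and identified overlapping spectra as an obstruction. More general matrix families were studied in \cite{HelmkeSchonlein,DirrSchonlein,LiZhangTie}. For partial differential equations, much of the literature concerns averaged control, which steers only the mean state \cite{Zuazua,LazarZuazua,LuZuazua,LoheacZuazua}. Exact simultaneous control of finitely many wave equations with distinct speeds is studied in \cite{Niu}. Exact simultaneous null control fails for a continuum of Schr\"odinger equations \cite{BarcenaEtTahri}, which makes the approximate notion the natural one. Danhane and Loh\'eac \cite{DanhaneLoheac} studied ensemble controllability of parabolic equations, and we claim no novelty for the heat equation.

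We know of no earlier result that steers every member of a continuum of wave equations to its own target, in finite time, from an arbitrary subdomain. One might expect this to be impossible, since the spectral overlaps of \cite{LiQi} now have unbounded multiplicity and arbitrarily close speeds must be told apart in bounded time. We show that for local controls and linear parameter variation a continuum needs no more time than its slowest member. This holds for every semigroup whose generator has dense range (Theorem \ref{thm:main}). It also holds for waves whose density is affine and nondecreasing in the parameter, and strictly increasing on the control region, although their generators need not commute (Theorem \ref{thm:affine}). If the density is affine with nonzero slope on the control region and merely analytic in the parameter elsewhere, we prove controllability in finite time, without identifying the minimal time (Theorem \ref{thm:analytic}). No geometric control condition is imposed.

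Section \ref{sec:prelim} fixes the definitions and proves the approximation result on which the sharp times rest. Section \ref{sec:semigroup} treats semigroups and Section \ref{sec:waves} treats waves. Section \ref{sec:examples} gives an explicit control law and examples. The Appendix contains the analytic estimates used for waves.

\section{Fundamental Results on Ensemble Control and Polynomial Approximation}
\label{sec:prelim}
Let $K\subset\mathbb{R}$ be a compact set with at least two points, and let $\X$ and $\mathcal{U}$ be Banach spaces. We consider time-invariant linear ensembles with state $X(t,\cdot)\in C(K;\X)$ and with a control $U\in L^2(0,T;\mathcal{U})$ that is independent of $\b\in K$. Let $\RT$ be the closure in $C(K;\X)$ of the set of states reached from zero at time $T$. The ensemble is \emph{uniformly ensemble controllable in time $T$} if $\RT=C(K;\X)$. By linearity, this means that for every continuous initial state, every continuous target $X_F$ and every $\e>0$, some control achieves
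$$\sup_{\b\in K}\|X(T,\b)-X_F(\b)\|<\e.$$
The time $T$ is not allowed to depend on $\e$. The spaces $\RT$ increase with $T$, and the \emph{minimal time} $T^*\in[0,\infty]$ is the infimum of the times of controllability. We make no assertion at $T=T^*$.

Two results of \cite{LiQi} on the system $\dot X=\b AX+BU$ in $\mathbb{R}^n$ serve as our model. If the interval $K$ contains the origin in its interior, controllability is equivalent to $\text{rank}(A)=\text{rank}(B)=n$. If $K\subset(0,\infty)$ and $A=\text{diag}(\lambda_1,\ldots,\lambda_n)$ is real and invertible, it is equivalent to the following condition on the rows $b_i$ of $B$:
\begin{equation}
\label{eq:rank}
\text{for every }\g,\text{ the rows }b_i\text{ with }\g\in\lambda_iK\text{ are linearly independent.}
\end{equation}

We will approximate by polynomials in time as well as in the parameter. The hypothesis of the next proposition is modeled on the Helgason--Ludwig moment conditions for the Radon transform \cite{Helgason}. For a bounded interval $I=(a,b)$, let $\Pi_N$ be the orthogonal projection of $L^2(I)$ onto the polynomials of degree at most $N$.

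\begin{proposition}
\label{prop:legendre}
Let $\Gamma\subset\mathbb{R}$ be compact, $p\in\{1,2\}$ and $h\in C(\Gamma;L^2(I))$. Suppose that for each $k\geq0$ the moment $\int_I t^kh(\g,t)\,dt$ is a polynomial in $\g$ of degree at most $k/p$. Then $\Pi_Nh\to h$ in $C(\Gamma;L^2(I))$, and
\begin{equation}
\label{eq:legendre}
\Pi_Nh(\g,t)=\sum_{0\leq j\leq N/p}\g^j\,\frac{d^{pj}}{dt^{pj}}\,g_{Nj}(t),
\end{equation}
where $g_{Nj}$ is a polynomial whose derivatives of order less than $pj$ vanish at $a$ and $b$.
\end{proposition}
{\it Proof:} The projections converge strongly to the identity, hence uniformly on the compact set $h(\Gamma)$. By Rodrigues' formula, the orthonormal Legendre polynomials of $I$ are $P_k=Q_k^{(k)}$, where $Q_k$ is a multiple of $(t-a)^k(b-t)^k$. The hypothesis gives $\int_IhP_k\,dt=\sum_{j\leq k/p}c_{kj}\g^j$. Hence \eqref{eq:legendre} holds with
\begin{equation}
\label{eq:g}
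g_{Nj}=\sum_{k=pj}^Nc_{kj}Q_k^{(k-pj)}.
\end{equation}
The boundary conditions hold because $Q_k$ has zeros of order $k$ at $a$ and $b$. \hfill$\Box$

\section{Controllability Conditions for Ensembles of Evolution Equations}
\label{sec:semigroup}
Let $A$ generate a strongly continuous semigroup $S(t)$ on $\X$, and let $B:\mathcal{U}\to\X$ be bounded. Consider
\begin{equation}
\label{eq:sigma1}
\Sigma_1:\quad\frac{d}{dt}X(t,\b)=\b AX(t,\b)+BU(t),\qquad\b\in K\subset[0,\infty).
\end{equation}
After $U(t)$ is replaced by $U(T-t)$, the states reached from zero take the form
\begin{equation}
\label{eq:duhamel}
X(T,\b)=\int_0^TS(\b t)BU(t)\,dt.
\end{equation}
We compare $\RT$ with the closed subspace
$$\mathcal{L}=\overline{\text{span}}\,\{\b^qA^qx:\ q=0,1,\ldots,\ x\in D(A^q)\}\subset C(K;\X).$$

\subsection{Full Actuation and Parameter Sets Containing the Origin}

\begin{proposition}
\label{prop:full}
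Let $T>0$.
\begin{enumerate}
\item[(a)] $\RT\subset\mathcal{L}$, with equality if $\ran B$ is dense.
\item[(b)] $\mathcal{L}=C(K;\X)$ if and only if $\ran A$ is dense.
\item[(c)] If $0\in K$, then $\Sigma_1$ is uniformly ensemble controllable in time $T$ if and only if $\ran A$ and $\ran B$ are both dense.
\end{enumerate}
\end{proposition}
{\it Proof:} (a) Let $A_n=nA(n-A)^{-1}$ be the Yosida approximants. Since $A_n^qx\in\ran A^q$, the function $e^{\b tA_n}x$ belongs to $\mathcal{L}$. It converges to $S(\b t)x$ uniformly on $K$, so \eqref{eq:duhamel} belongs to $\mathcal{L}$. If $\ran B$ is dense, then $S(\b t)x\in\RT$ for all $x\in\X$ and $t\in[0,T]$. For $x\in D(A^q)$, the functions $t^{-q}(S(\b t)-I)^qx$ converge uniformly to $\b^qA^qx$ as $t\downarrow0$. This gives equality.

(b) If a nonzero functional $f$ annihilates $\ran A$, then $f(\xi(\b))$ is constant for every $\xi\in\mathcal{L}$. If $\ran A$ is dense, then the bounded operator $A_n$ has dense range, and so do its powers. Thus every $\ran A^q$ is dense, and $\mathcal{L}$ contains all $\X$-valued polynomials. These are dense by the Weierstrass theorem.

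(c) This follows from (a), (b) and the fact that $X(T,0)\in\ran B$. \hfill$\Box$

\subsection{Local Controls and Positive Parameters}
When $0\notin K$, a small actuator can do as much as full actuation. The next example shows the mechanism.

\begin{example}[A Motivating Example]
\label{ex:transport}
\rm Consider $\partial_tX=\b\partial_xX+1_\w U$ on the circle $\mathbb{R}/\mathbb{Z}$, where $\w$ is an open arc, and let $g\in C_c^\infty((0,T)\times\w)$. The source $\b^{-1}\partial_tg$ is not admissible, because it depends on $\b$. However, if $X$ is its response, then $X-\b^{-1}g$ is the response to the admissible source $\partial_xg$, and the two responses agree at time $T$. By iteration, all sources $\b^{-j}\partial_t^jg$ are available. These are the terms that appear in \eqref{eq:legendre}.
\end{example}

Trading an inadmissible source for an admissible one in this way is the idea of the fictitious control method \cite{CoronLissy}. It requires only the following property. We call the pair $(A,B)$ \emph{local} if there is a subspace $\D\subset D(A)$ such that
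\begin{equation}
\label{eq:local}
A\D\subset\D,\qquad\overline{\D}=\overline{\ran B}.
\end{equation}
Suppose that $\X=L^2(\Omega;\mathbb{C}^n)$, that $B$ is multiplication by $1_\w$ for an open set $\w\subset\Omega$, and that $A$ acts on $C_c^\infty(\w;\mathbb{C}^n)$ as a differential operator with smooth coefficients. Then \eqref{eq:local} holds with $\D=C_c^\infty(\w;\mathbb{C}^n)$, whatever the type of the equation and the boundary conditions.

Let $T_0\in[0,\infty]$ be the infimum of the times in which the single system $\dot x=Ax+Bu$ is approximately controllable.

\begin{theorem}
\label{thm:main}
Let $(A,B)$ be local, let $K\subset(0,\infty)$, and put $\b_1=\min K$. Then $\RT=\mathcal{L}$ for every $T>T_0/\b_1$. The system $\Sigma_1$ is uniformly ensemble controllable in some finite time if and only if
\begin{enumerate}
\item[(i)] $\ran A$ is dense, and
\item[(ii)] $T_0<\infty$.
\end{enumerate}
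In that case $T^*=T_0/\b_1$, which is the minimal time of the slowest member.
\end{theorem}
{\it Proof:} (Sufficiency) Let $\b_1T>T_0$, and write $S_\varphi x=\int_0^\infty\varphi(r)S(r)x\,dr$. Fix $q\geq0$, $y\in\D$ and $\varphi\in C_c^\infty(0,\b_1T)$. With $\g=1/\b$, define
\begin{equation}
\label{eq:h}
h(\g,t)=\b^{q+1}\varphi^{(q)}(\b t).
\end{equation}
For every $\b\in K$ this function is supported in $(0,T)$. Therefore
$$\int_0^Tt^kh(\g,t)\,dt=\g^{k-q}\int_0^\infty r^k\varphi^{(q)}(r)\,dr,$$
and the last integral vanishes when $k<q$. So Proposition \ref{prop:legendre} applies with $p=1$. Since $\frac{d^j}{dt^j}S(\b t)y=\b^jS(\b t)A^jy$, integration by parts in \eqref{eq:legendre} gives
\begin{equation}
\label{eq:trade}
\int_0^T\Pi_Nh(\g,t)\,S(\b t)y\,dt=\int_0^TS(\b t)\sum_{j=0}^Ng_{Nj}(t)(-A)^jy\,dt.
\end{equation}
The sum on the right is independent of $\b$, and $A^jy\in\overline{\ran B}$. Hence \eqref{eq:trade} belongs to $\RT$. Letting $N\to\infty$, we obtain
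\begin{equation}
\label{eq:monomial}
\int_0^Th(\g,t)S(\b t)y\,dt=\b^qS_{\varphi^{(q)}}y=(-\b)^qA^qS_\varphi y\in\RT.
\end{equation}

Choose $T_1$ with $T_0<T_1<\b_1T$. Take $\varphi=\psi*\varphi_0$, where $\varphi_0\in C_c^\infty(0,T_1)$ and $\psi\in C_c^\infty(0,\b_1T-T_1)$. Then $A^qS_\varphi y=(A^qS_\psi)S_{\varphi_0}y$, and the operator $A^qS_\psi$ is bounded. The vectors $S_{\varphi_0}y$ span a dense subspace of $\X$, by \eqref{eq:local} and approximate controllability in time $T_1$. Thus $\b^qA^qS_\psi x\in\RT$ for all $x\in\X$. For $x\in D(A^q)$, letting $\psi$ run through an approximate identity gives $\b^qA^qx\in\RT$. By Proposition \ref{prop:full}, $\RT=\mathcal{L}$, and this is all of $C(K;\X)$ under (i).

(Necessity) Condition (i) is necessary by Proposition \ref{prop:full}. By \eqref{eq:duhamel}, the member $\b_1$ reaches in time $T$ the same states as the single system does in time $\b_1T$. Controllability in time $T$ therefore implies $T_0\leq\b_1T$. \hfill$\Box$

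\begin{example}
\rm Locality cannot be omitted. Let $A$ be the Dirichlet Laplacian on $(0,\pi)$, and let $Bu=uf$ for a scalar input $u$ and a function $f$ whose sine coefficients $f_k$ are all nonzero. Then (i) holds and $T_0=0$. The sine coefficients of the terminal state are $X_k(\b)=f_k\int_0^Te^{-\b k^2t}u(t)\,dt$. If $K$ is an interval, then $k^2K$ and $(k+1)^2K$ share a point $\g$ for large $k$. Every reachable state satisfies $f_{k+1}X_k(\g/k^2)=f_kX_{k+1}(\g/(k+1)^2)$, so $T^*=\infty$.
\end{example}

\subsection{Several Equations Sharing Their Inputs}
When local controls are shared among several equations, the finite-dimensional condition \eqref{eq:rank} is the only further obstruction.

\begin{theorem}
\label{thm:coupled}
Let $(A,B)$ be local and satisfy (i) and (ii). Let $K\subset(0,\infty)$, $\b_1=\min K$ and $\lambda_1,\ldots,\lambda_n>0$. Let $(b_{ij})$ be an $n\times m$ scalar matrix with rows $b_i$. The ensemble
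$$\frac{d}{dt}X_i(t,\b)=\b\lambda_iAX_i(t,\b)+\sum_{j=1}^mb_{ij}BU_j(t),\qquad i=1,\ldots,n,$$
is uniformly ensemble controllable in some finite time if and only if \eqref{eq:rank} holds. In that case $T^*=T_0/(\b_1\min_i\lambda_i)$.
\end{theorem}
{\it Proof:} Put $K'=\bigcup_i\lambda_iK$ and $G_j(\g)=\int_0^TS(\g t)BU_j(t)\,dt$. Then $X_i(T,\b)=b_iG(\lambda_i\b)$, where $G=(G_1,\ldots,G_m)'$.

(Sufficiency) Let $\xi\in C(K;\X^n)$ and $\e>0$. At each point $\g\in K'$, condition \eqref{eq:rank} provides a vector $G\in\X^m$ that solves the equations
$$b_iG=\xi_i(\g/\lambda_i)\quad\text{for all }i\text{ with }\g\in\lambda_iK.$$
The sets $\lambda_iK$ are closed, so no new equation appears at nearby points, and the same vector solves their equations up to $\e$. A partition of unity gives $G\in C(K';\X^m)$ that solves them up to $\e$ everywhere. By Theorem \ref{thm:main} on $K'$, each $G_j$ is approximately reachable when $T>T_0/\min K'$.

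(Necessity) A linear relation $\sum_ia_ib_i=0$ among the rows with $\g\in\lambda_iK$ forces $\sum_ia_iX_i(T,\g/\lambda_i)=0$. The lower bound on $T^*$ comes from the equation with the smallest $\lambda_i$, at $\b=\b_1$. \hfill$\Box$

\section{Controllability Conditions for Ensembles of Wave Equations}
\label{sec:waves}
Let $\Omega\subset\mathbb{R}^d$ be a bounded connected open set with smooth boundary, let $\w\subset\Omega$ be nonempty and open, and let $K=[0,1]$. Consider
\begin{equation}
\label{eq:sigma2}
\Sigma_2:\quad\rho(x,\b)\,\partial_t^2Y-\Delta Y=1_\w U(t,x),\qquad Y|_{\partial\Omega}=0,
\end{equation}
with state $(Y,\partial_tY)\in\X=H_0^1(\Omega)\times L^2(\Omega)$ and $\mathcal{U}=L^2(\Omega)$. We use complex-valued functions, and the real case follows by taking real parts. Throughout this section we assume the following.
\begin{enumerate}
\item[(H1)] $\rho$ is smooth and positive on $\overline\Omega\times K$, and $\b\mapsto\rho(\cdot,\b)$ is real analytic from a neighborhood of $K$ into $C^1(\overline\Omega)$.
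\item[(H2)] For $x\in\w$ we have $\rho(x,\b)=\rho_0(x)+\b\rho_1(x)$ with $\rho_1(x)\neq0$.
\end{enumerate}
Theorem \ref{thm:main} does not apply. The control acts on only one component of the state, and the members are in general not time rescalings of one another.

We argue by duality. A \emph{family} consists of a finite positive Borel measure $\mu$ on $K$ and smooth solutions $u_\b$ of \eqref{eq:sigma2} with $U=0$, measurable in $\b$, each of whose derivatives in $(t,x)$ is bounded on $\mathbb{R}\times\overline\Omega$ uniformly in $\b$. The family is \emph{trivial} if $u_\b=0$ for $\mu$-almost every $\b$. Its moments are
$$w_j=\int_K\b^ju_\b\,d\mu(\b),\qquad j=0,1,\ldots,$$
and $w=w_0$ is its \emph{superposition}.

\begin{proposition}
\label{prop:dual}
Let $I$ be an open interval.
\begin{enumerate}
\item[(a)] If every family with $w=0$ on $I\times\w$ is trivial, then $T^*\leq|I|$.
\item[(b)] If $w=0$ on $I\times\w$, then $\partial_t^{2j}w_j=0$ on $I\times\w$ for all $j$.
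\item[(c)] If $w=0$ on $(a,\infty)\times\w$, then the family is trivial.
\end{enumerate}
\end{proposition}
{\it Proof:} (a) Let $T>|I|$. A functional on $C(K;\X)$ has the form $\xi\mapsto\int\langle\psi_\b,\xi(\b)\rangle\,d\mu$, with $\psi_\b\in H^{-1}\times L^2$ bounded and measurable. Let $u_\b$ be the free solution with $(-\rho\,\partial_tu_\b,\rho u_\b)|_{t=T}=\psi_\b$. The value of the functional at the state reached by $U$ is $\int_0^T\int_\w Uw\,dx\,dt$. If the functional annihilates $\RT$, then $w=0$ on $(0,T)\times\w$. Convolve $u_\b$ in $t$ with a mollifier of small support. By conservation of energy and elliptic regularity, the result is a family. Its superposition vanishes on a time translate of $I\times\w$, so it is trivial. Shrinking the mollifier shows that the functional is zero.

(b) On $\w$ the equation gives $\rho_1\partial_t^2w_{j+1}=(\Delta-\rho_0\partial_t^2)w_j$. Apply $\partial_t^{2j}$ and use induction.

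(c) By (b), on $(a,\infty)\times\w$ each $w_j$ is a bounded polynomial in $t$, so $\partial_tw_j=0$ there. By the Weierstrass theorem, $\partial_tu_\b=0$ there for almost every $\b$. Multiply by $e^{-i\sigma t}$ and average over $t>a$. This shows that each spectral component of $u_\b$ is an eigenfunction of $-\rho^{-1}\Delta$ that vanishes on $\w$. It is zero by elliptic unique continuation. \hfill$\Box$

The task is thus to extend the vanishing of $w$ from a bounded interval to a half-line. For this purpose we pass to Chebyshev moments. Write $\b=(1+\cos\theta)/2$ and
$$v_j=\int_K\cos(j\theta)\,u_\b\,d\mu\quad(j\in\mathbb{Z}),\qquad\rho(x,\b)=\sum_{l\in\mathbb{Z}}r_l(x)e^{il\theta}.$$
The coefficients $r_l=r_{-l}$ are real, and they decay exponentially in $C^1(\overline\Omega)$ by (H1). The sequence $v=(v_j)$ has $v_0=w$ and satisfies
\begin{equation}
\label{eq:lattice}
M\partial_t^2v-\Delta v=0,\qquad(Mv)_j=\sum_lr_lv_{j+l}.
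\end{equation}
On $\ell^2(\mathbb{Z})$ the operator $M(x)$ is self-adjoint and bounded below by $\min\rho$. For $\kappa>0$ and an open set $O\subset\Omega$, put
$$|v|_\kappa^2=\sum_je^{-2\kappa|j|}\|v_j\|_{L^2(\Omega)}^2,\qquad|v|_{\kappa,O}^2=\sum_je^{-2\kappa|j|}\|v_j\|_{H^1(O)}^2.$$

\begin{proposition}
\label{prop:bernstein}
Suppose that $\partial_t^{2j}w_j=0$ on $(a,b)\times O$ for all $j$. Let $t_0\in(a,b)$ and $\kappa>0$. Then $v|_{(a,b)\times O}$ has a holomorphic extension, bounded in the norm $|\cdot|_{\kappa,O}$, to the disc
$$|t-t_0|<\tfrac{\kappa}{4}\sqrt{(t_0-a)(b-t_0)}.$$
\end{proposition}
{\it Proof:} We may take $(a,b)=(-c,c)$. On this interval $v_j$ is an $H^1(O)$-valued polynomial of degree at most $2|j|$, bounded uniformly in $j$. Put $s=\kappa/4$. Bernstein's inequality bounds this polynomial by $Ce^{\kappa|j|/2}$ inside the ellipse $t=c\cos(\alpha+is)$, $\alpha\in\mathbb{R}$. Hence the series defining $|v|_{\kappa,O}$ converges uniformly there. On the ellipse,
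$$|t-t_0|^2=(c\cos\alpha-t_0\cosh s)^2+(c^2-t_0^2)\sinh^2s\geq s^2(c^2-t_0^2),$$
so the ellipse encloses the disc. \hfill$\Box$

The next proposition shows that analyticity at one instant carries the vanishing of $w$ well beyond the radius of convergence when $\kappa$ is small.

\begin{proposition}
\label{prop:forward}
There are constants $\kappa_0\in(0,1/8]$ and $C_0>0$, depending only on $\rho$, with the following property. Let $0<\kappa\leq\kappa_0$, and suppose that for some $C,\delta>0$
\begin{equation}
\label{eq:analytic}
|\partial_t^nv(t_0)|_\kappa\leq C\,n!\,\delta^{-n},\qquad n=0,1,\ldots.
\end{equation}
If $w$ vanishes on $O$ for $t$ near $t_0$, then $w=0$ on $[t_0,t_0+\delta/(C_0\kappa)]\times O$.
\end{proposition}
{\it Proof:} See Appendix \ref{appd:forward}. \hfill$\Box$

\subsection{Densities That Are Affine in the Parameter}

\begin{theorem}
\label{thm:affine}
Let $\rho=\rho_0+\b\rho_1$ on $\overline\Omega$, where $\rho_0>0$ and $\rho_1\geq0$ are smooth and $\rho_1>0$ on $\w$. Let $\dist$ be the distance along paths in $\Omega$ for the metric $(\rho_0+\rho_1)\,dx^2$ of the slowest member. Then the minimal time of $\Sigma_2$ is
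$$T^*=2D,\qquad D=\sup_{x\in\Omega}\dist(x,\w).$$
\end{theorem}
{\it Proof:} (Sufficiency) Let $\tau>D$ and $I=(-\tau,\tau)$. Let $\mathcal{N}$ be the class of families with $w=0$ on $I\times\w$. By Proposition \ref{prop:dual}(a), it suffices to show that these families are trivial.

(Step 1: A second time variable) For a family in $\mathcal{N}$, define
$$W(t,s,x)=\frac12\int_K\Big[u_\b(t+\sqrt\b\,s,x)+u_\b(t-\sqrt\b\,s,x)\Big]d\mu(\b).$$
Then $W(t,0,x)=w(t,x)$, and $W$ solves an equation from which the parameter has disappeared:
\begin{equation}
\label{eq:ultra}
\rho_0\partial_t^2W+\rho_1\partial_s^2W-\Delta W=0\quad\text{on }\mathbb{R}^2\times\Omega.
\end{equation}
We claim that
\begin{equation}
\label{eq:diamond}
W(t,s,x)=0\quad\text{for }|t|+|s|<\tau,\ x\in\w.
\end{equation}
Fix $x\in\w$, $|s|<\tau$, and a test function $\varphi$ supported in $|t|<\tau-|s|$. Then
\begin{equation}
\label{eq:test}
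\int\varphi(t)W(t,s,x)\,dt=\int_K\int_Ih(\b,t)u_\b(t,x)\,dt\,d\mu,
\end{equation}
where $h(\b,t)=\frac12[\varphi(t-\sqrt\b\,s)+\varphi(t+\sqrt\b\,s)]$ is supported in $I$. The $k$th moment of $h$ is
$$\frac12\int\big[(t+\sqrt\b\,s)^k+(t-\sqrt\b\,s)^k\big]\varphi(t)\,dt,$$
a polynomial in $\b$ of degree at most $k/2$. So Proposition \ref{prop:legendre} applies with $p=2$ and $\g=\b$. With $\Pi_Nh$ in place of $h$, the right side of \eqref{eq:test} equals $\sum_j\int_Ig_{Nj}\,\partial_t^{2j}w_j\,dt$, which is zero by Proposition \ref{prop:dual}(b). Letting $N\to\infty$ proves \eqref{eq:diamond}.

(Step 2: From $\w$ to $\Omega$) For $\e>0$ let $\nu(t,s)=\sqrt{t^2+\e^2}+\sqrt{s^2+\e^2}$, and define
$$\phi(x)=\min\big\{\tau,\ \inf\{\nu(t,s):(t,s,x)\in\supp W\}\big\},\qquad x\in\Omega.$$
This function is lower semicontinuous, because $\nu$ has compact sublevel sets. By \eqref{eq:diamond} it equals $\tau$ on $\w$. We show that it is $1$-Lipschitz, by a touching argument familiar from the theory of viscosity solutions.

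Fix $x\in\Omega$. Take $r>0$ so small that the closed metric ball of radius $r$ about $x$ is a compact subset of $\Omega$, on which $\dist(x,\cdot)$ is smooth away from $x$. Let $\vartheta$ be smooth on $[0,r)$, with $\vartheta(0)=0$, $\vartheta'>1$ and $\vartheta\to\infty$ at $r$. Let $z$ minimize $\phi+\vartheta(\dist(x,\cdot))$ on the open ball.

Suppose that $z\neq x$. Then $\phi(z)<\phi(x)\leq\tau$, so $\phi(z)=\nu(t_*,s_*)$ for some $(t_*,s_*,z)\in\supp W$. At this point the function
$$F(t,s,y)=\nu(t,s)+\vartheta(\dist(x,y))$$
has a local minimum on $\supp W$. Since $|\partial_t\nu|,|\partial_s\nu|\leq1$ and $\rho_0,\rho_1\geq0$, we have there
$$|\nabla_yF|^2=(\vartheta')^2(\rho_0+\rho_1)>\rho_0(\partial_tF)^2+\rho_1(\partial_sF)^2.$$
Thus $W$ vanishes on one side of a hypersurface that is noncharacteristic for \eqref{eq:ultra}. By the theorem in Appendix \ref{appd:tataru}, $W$ vanishes near $(t_*,s_*,z)$, a contradiction.

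Hence $z=x$, that is, $\phi(x)\leq\phi(y)+\vartheta(\dist(x,y))$ on the ball. Letting $\vartheta$ tend to the identity gives $\phi(x)\leq\phi(y)+\dist(x,y)$. The radius $r$ can be chosen uniformly on compact subsets of $\Omega$, so summing along paths from $\w$ gives $\phi\geq\tau-D$. Letting $\e\to0$, we conclude that $w(t,x)=0$ for $|t|<\tau-D$ and all $x\in\Omega$.

(Step 3: Continuation in time) Put $a=D-\tau$. Let $b$ be the supremum of the numbers such that the superposition of every family in $\mathcal{N}$ vanishes on $(a,b)\times\Omega$. By Step 2, $b>a$. Suppose that $b<\infty$.

By Proposition \ref{prop:dual}(b), the class $\mathcal{N}$ is invariant under $u_\b\mapsto\b^j\partial_t^{2j}u_\b$. Every family in $\mathcal{N}$ therefore satisfies $\partial_t^{2j}w_j=0$ on $(a,b)\times\Omega$. Apply Propositions \ref{prop:bernstein} and \ref{prop:forward} with $O=\Omega$ and $\kappa=\kappa_0$, using Cauchy's estimates to obtain \eqref{eq:analytic}. For any $t_0\in(a,b)$, they show that $w$ vanishes on $\Omega$ up to the time
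$$t_0+\frac{\sqrt{(t_0-a)(b-t_0)}}{4C_0}.$$
This time is independent of the family, and it exceeds $b$ when $t_0$ is close to $b$. Hence $b=\infty$, and the families are trivial by Proposition \ref{prop:dual}(c).

(Necessity) Let $T<2D$. For the member $\b=1$, take a nonzero free wave whose data at time $T/2$ are supported at distance greater than $T/2$ from $\w$. By finite speed of propagation it vanishes on $(0,T)\times\w$. So this member alone is not approximately controllable in time $T$. \hfill$\Box$

\subsection{Densities That Are Analytic in the Parameter}
If $\rho$ is not affine outside $\w$, then \eqref{eq:ultra} is lost. Instead of propagating the vanishing of $w$ into $\Omega$, we propagate the analyticity of $v$. For a single wave equation, the use of complex time and elliptic estimates over a long time interval goes back to Robbiano \cite{Robbiano} and Lebeau \cite{Lebeau}.

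\begin{proposition}
\label{prop:tunnel}
There is $R\geq1$, depending only on $\Omega$, $\w$ and $\rho$, with the following property. Let $0<\kappa\leq\kappa_0$. Suppose that $v|_{(t_0-3R,t_0+3R)\times\w}$ has a holomorphic extension to the disc $|t-t_0|<3R$ that is bounded in the norm $|\cdot|_{\kappa,\w}$. Then \eqref{eq:analytic} holds with $\delta=R/4$.
\end{proposition}
{\it Proof:} See Appendix \ref{appd:tunnel}. \hfill$\Box$

\begin{theorem}
\label{thm:analytic}
Under (H1) and (H2), the system $\Sigma_2$ is uniformly ensemble controllable in finite time.
\end{theorem}
{\it Proof:} Put $\kappa=\min\{\kappa_0,1/(16C_0)\}$ and $T_1=3R+48R/\kappa^2$. Suppose that a family has $w=0$ on $(a,b)\times\w$, where $b-a\geq T_1$, and let $t_0=b-3R$. Then
$$\tfrac\kappa4\sqrt{(t_0-a)(b-t_0)}\geq3R.$$
By Propositions \ref{prop:dual}(b) and \ref{prop:bernstein}, the hypothesis of Proposition \ref{prop:tunnel} is satisfied. Proposition \ref{prop:forward} then shows that $w$ vanishes on $\w$ up to the time $t_0+R/(4C_0\kappa)\geq b+R$. By iteration, $w=0$ on $(a,\infty)\times\w$. Parts (c) and (a) of Proposition \ref{prop:dual} give $T^*\leq T_1$. \hfill$\Box$

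Since $\w$ may be replaced by a smaller set, it is enough that (H2) hold on some nonempty open part of the control region. The condition $\rho_1\neq0$ cannot simply be dropped.

\begin{example}
\rm Let $\Omega=(0,2)$, $\w=(0,1)$ and $\rho=1+\b\rho_1$, where $\rho_1\geq0$ is smooth, nonzero and supported in $(1,2)$. The Dirichlet eigenfrequencies $\sigma_k(\b)$ are continuous in $\b$, and $\sigma_k(\b)\sim k\pi/\int_0^2\sqrt\rho\,dx$. For large $k$ we have $\sigma_{k+1}(1)<\sigma_k(0)<\sigma_{k+1}(0)$. So two distinct members share an eigenfrequency $\sigma$. Both eigenfunctions can be normalized to equal $\sin(\sigma x)$ on $\w$. The difference of the two standing waves then vanishes on $\mathbb{R}\times\w$, and $T^*=\infty$.
\end{example}

\section{Ensemble Control Synthesis and Examples}
\label{sec:examples}
The proof of Theorem \ref{thm:main} is constructive. Suppose that $\D\subset\ran B$. By \eqref{eq:trade}, the target $(-\b)^qA^qS_\varphi y$ is approached by any control with
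$$BU_N(t)=\sum_{j=0}^Ng_{Nj}(T-t)\,(-A)^jy,$$
where $g_{Nj}$ is computed from \eqref{eq:g} and \eqref{eq:h}. The error is at most $C\sup_\g\|h-\Pi_Nh\|_{L^2(0,T)}$. Since $h$ is smooth in $t$, this is $O(N^{-r})$ for every $r$. When $T>T_0/\b_1$, sums of such targets are dense in $\mathcal{L}$.

\begin{example}[Particles of Unknown Mass]
\rm Consider $\partial_tX=i\b\Delta_gX+1_\w U$ on a compact connected Riemannian manifold, with $K\subset(0,\infty)$ and $\w$ nonempty and open. Here $T_0=0$ \cite{LaurentLeautaud}. If the boundary is nonempty and carries the Dirichlet condition, the ensemble is uniformly ensemble controllable on $L^2$ in every time $T>0$. If the boundary is empty, $\RT$ consists exactly of the continuous targets whose spatial mean is independent of $\b$.
\end{example}

\begin{example}[Transport]
\rm In Example \ref{ex:transport} we have $T_0=1-|\w|$. For $K\subset(0,\infty)$ and $T>(1-|\w|)/\b_1$, the approximately reachable targets are again those whose mean is independent of $\b$.
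\end{example}

\begin{example}[Waves of Unknown Speed]
\rm Consider $\partial_t^2Z=c^2\Delta Z+1_\w U$ with Dirichlet conditions and $c\in[c_1,c_2]$, where $0<c_1<c_2$. The function $Y=c^2Z$ solves \eqref{eq:sigma2} with $\rho=c^{-2}=c_2^{-2}+\b(c_1^{-2}-c_2^{-2})$. By Theorem \ref{thm:affine}, $T^*=2L/c_1$, where $L$ is the largest Euclidean path distance from a point of $\Omega$ to $\w$. The minimal time does not depend on $c_2$.
\end{example}

\section{CONCLUSIONS}
For local controls and positive parameters, linear parameter variation adds one condition to approximate controllability, namely density of the range of the generator, and it adds nothing to the time needed by the slowest member. The same formula for the minimal time holds for the affine wave ensembles of Theorem \ref{thm:affine}. Controllability in finite time persists under arbitrary analytic variation of the density outside the control region. We have not estimated the size of the controls. Nor have we decided whether the minimal time in Theorem \ref{thm:analytic} can exceed that of every individual member.

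\section{APPENDIX}

\subsection{Proof of Proposition \ref{prop:forward}}
\label{appd:forward}
Take $\kappa_0$ smaller than the exponential decay rate of $\|r_l\|_{C^1}$. Conjugation by the weight $e^{-\kappa|j|}$ changes $M$ by an operator of norm at most $\sum_l\|r_l\|_\infty(e^{\kappa|l|}-1)\leq C\kappa$. After decreasing $\kappa_0$, we therefore have constants $c,C_0>0$ with
$$\re\langle Mf,f\rangle_\kappa\geq c|f|_\kappa^2,\qquad|\arg\langle Mf,f\rangle_\kappa|\leq\alpha:=C_0\kappa\leq\pi/4.$$
Let $|\arg\lambda|\leq\pi/2-\alpha$, and let $f$ have components in $H^2\cap H_0^1$. The argument of $\lambda^2\langle Mf,f\rangle_\kappa$ is at most $\pi-\alpha$ in absolute value, while $\langle-\Delta f,f\rangle_\kappa\geq0$. Hence
\begin{equation}
\label{eq:resolvent}
c\sin\alpha\,|\lambda|^2|f|_\kappa\leq|(\lambda^2M-\Delta)f|_\kappa.
\end{equation}

Put $F_n(\lambda)=\int_0^\infty e^{-\lambda t}\partial_t^nv(t_0+t)\,dt$. By \eqref{eq:lattice},
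$$(\lambda^2M-\Delta)F_n=M\big(\lambda\,\partial_t^nv(t_0)+\partial_t^{n+1}v(t_0)\big).$$
Let $\widehat w(\lambda)$ be the Laplace transform of $w(t_0+\cdot)|_O$. As $w$ vanishes on $O$ near $t_0$, this is the restriction to $O$ of the zeroth component of $\lambda^{-n}F_n$. For $|\lambda|\geq1$ in the sector, \eqref{eq:analytic} and \eqref{eq:resolvent} give
$$\|\widehat w(\lambda)\|_{L^2(O)}\leq C(n+1)!\,(\delta|\lambda|)^{-n}\quad\text{for all }n.$$
The choice $n=\lfloor\delta|\lambda|\rfloor$ yields $\|\widehat w(\lambda)\|\leq C'e^{-\delta'|\lambda|}$ for each $\delta'<\delta$.

Consider $e^{\delta'\lambda/\sin\alpha}\,\widehat w(\lambda)$ on the sector $|\arg(\lambda-1)|\leq\pi/2-\alpha$. It has exponential type. It is bounded on the two edges, since $|\lambda|\geq(\re\lambda-1)/\sin\alpha$ there. The opening is less than $\pi$, so it is bounded throughout by the Phragm\'en--Lindel\"of principle. Thus $\|\widehat w(\lambda)\|=O(e^{-\delta'\lambda/\sin\alpha})$ as $\lambda\to+\infty$.

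A bounded continuous function whose Laplace transform is $O(e^{-\ell\lambda})$ as $\lambda\to+\infty$ vanishes on $[0,\ell]$; see \cite[Ch.~4, Lemma 1.1]{Pazy}. Since $\sin\alpha\leq C_0\kappa$ and $\delta'<\delta$ is arbitrary, the proposition follows. \hfill$\Box$

\subsection{A Carleman Estimate with an Operator Potential}
We add an almost normal operator potential to the computation of Fursikov and Imanuvilov \cite{FursikovImanuvilov}.

\begin{proposition}
\label{prop:carleman}
There is $C=C(\Omega,\w)$ with the following property. Let $\mathcal{G}$ be a separable Hilbert space and $\lambda\geq1$. Let $V$ be a $C^1$ map from $\overline\Omega$ to the bounded operators on $\mathcal{G}$ such that, at every point,
$$\|V\|\leq\lambda^2,\qquad\|\nabla V\|\leq\lambda^2,\qquad\|VV^*-V^*V\|\leq\lambda^3.$$
Then every $\Phi\in(H^2\cap H_0^1)(\Omega;\mathcal{G})$ satisfies
$$\|\Phi\|_{L^2(\Omega)}\leq e^{C\lambda}\big(\|(-\Delta+V)\Phi\|_{L^2(\Omega)}+\|\Phi\|_{H^1(\w)}\big).$$
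\end{proposition}
{\it Proof:} There is $\eta\in C^\infty(\overline\Omega)$ that is positive in $\Omega$, vanishes on $\partial\Omega$ and has no critical point in $\overline\Omega\setminus\w$ \cite{FursikovImanuvilov,Coron}. Put $\varphi=e^{m\eta}$ and $\Psi=e^{s\varphi}\Phi$. Let $V_1$ and $V_2$ be the self-adjoint and skew-adjoint parts of $V$. Then
\begin{equation}
\label{eq:split}
e^{s\varphi}(-\Delta+V)\Phi+s(\Delta\varphi)\Psi=(E_1+V_1)\Psi+(E_2+V_2)\Psi,
\end{equation}
where $E_1=-\Delta-s^2|\nabla\varphi|^2$ and $E_2=2s\nabla\varphi\cdot\nabla+2s(\Delta\varphi)$. Integration by parts gives
\begin{align*}
\re\langle E_1\Psi,E_2\Psi\rangle={}&s\int_\Omega\big(2\varphi''(\nabla\Psi,\nabla\Psi)+\Delta\varphi\,|\nabla\Psi|^2\big)-s\int_\Omega\Delta^2\varphi\,|\Psi|^2\\
&+s^3\int_\Omega\big(2\varphi''(\nabla\varphi,\nabla\varphi)-|\nabla\varphi|^2\Delta\varphi\big)|\Psi|^2-s\int_{\partial\Omega}\partial_n\varphi\,|\partial_n\Psi|^2.
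\end{align*}
The boundary contribution is nonnegative, because $\partial_n\varphi\leq0$. The leading part in $m$ of the first integrand is at least $m^2\varphi|\nabla\eta|^2|\nabla\Psi|^2$, and that of the third is $m^4\varphi^3|\nabla\eta|^4|\Psi|^2$. Fix $m$ large and write $J(O)=\int_O(s^3|\Psi|^2+s|\nabla\Psi|^2)$. For large $s$ we obtain
$$\re\langle E_1\Psi,E_2\Psi\rangle\geq cJ(\Omega)-CJ(\w).$$

There are three other cross terms. Using $2\re(V_1\Psi,\partial_i\Psi)=\partial_i(V_1\Psi,\Psi)-((\partial_iV_1)\Psi,\Psi)$ for the first and the skew-adjointness of $V_2$ for the second, we find
\begin{align*}
|\re\langle V_1\Psi,E_2\Psi\rangle|&\leq Cs\lambda^2\|\Psi\|^2,\\
|\re\langle E_1\Psi,V_2\Psi\rangle|&=|\re\langle\nabla\Psi,(\nabla V_2)\Psi\rangle|\leq C\lambda^2\|\nabla\Psi\|\,\|\Psi\|,\\
|\re\langle V_1\Psi,V_2\Psi\rangle|&=\tfrac14\big|\|V\Psi\|^2-\|V^*\Psi\|^2\big|\leq\lambda^3\|\Psi\|^2.
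\end{align*}
Take $s$ to be a large fixed multiple of $\lambda$. These three terms and $\|s(\Delta\varphi)\Psi\|^2$ are then small multiples of $J(\Omega)$. Squaring \eqref{eq:split} gives $J(\Omega)\leq C\|e^{s\varphi}(-\Delta+V)\Phi\|^2+CJ(\w)$. Bounding the weight above and below completes the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:tunnel}}
\label{appd:tunnel}
Let $R\geq1$ be arbitrary for now. Let $\Lambda_\b$ be the positive square root of the Dirichlet operator $-\rho^{-1}\Delta$ on $L^2(\rho\,dx)$. Split $u_\b=u_\b^++u_\b^-$, where
$$u_\b^\pm(t)=\tfrac12e^{\pm it\Lambda_\b}\big(u_\b(0)\mp i\Lambda_\b^{-1}\partial_tu_\b(0)\big).$$
Accordingly $v=v^++v^-$. The sequence $v^\pm$ solves \eqref{eq:lattice} and is holomorphic for $\pm\operatorname{Im}t>0$. It is bounded and continuous up to the real axis, with components in $H^2\cap H_0^1$.

On $\w$, the identity $v^+=v-v^-$ and Morera's theorem extend $v^+$ boundedly to the lower half of the disc $|t-t_0|<3R$. In particular, $v^+|_\w$ is bounded and holomorphic on the disc of radius $3R$ about $t_1=t_0+iR$. Put $f_k=R^k\partial_t^kv^+(t_1)/k!$. By Cauchy's estimates and \eqref{eq:lattice},
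\begin{equation}
\label{eq:taylor}
|f_k|_\kappa\leq C',\qquad|f_k|_{\kappa,\w}\leq C'3^{-k},\qquad\Delta f_k=\frac{(k+1)(k+2)}{R^2}Mf_{k+2}.
\end{equation}
Here and below, $C'$ may depend on $R$, $\kappa$ and the family. The constants $C$ and $C_1$ depend only on $\Omega$, $\w$ and $\rho$.

Fix a large integer $n$, and put $\psi(j)=\kappa\sqrt{j^2+n^2}$. Define $\Phi$, with values in $\mathcal{G}=\ell^2(\mathbb{Z}^2)$, by
$$\Phi_{k,j}=e^{-(k-2n)^2/n}e^{-\psi(j)}f_{k,j}\quad\text{for }n\leq k\leq3n,$$
and by $\Phi_{k,j}=0$ for all other $k$. Let $\widetilde M=e^{-\psi}Me^{\psi}$ act on the index $j$. Let $Z$ act on the index $k$ by
$$(Z\Phi)_k=\sigma_k\Phi_{k+2},\qquad\sigma_k=\frac{(\bar k+1)(\bar k+2)}{R^2}\,e^{4(\bar k-2n+1)/n},$$
where $\bar k$ is the point of $[n,3n]$ nearest to $k$. Put $V=Z\otimes\widetilde M$.

By \eqref{eq:taylor}, $(-\Delta+V)\Phi$ vanishes except in the components $k=n-2,\,n-1,\,3n-1,\,3n$. The Gaussian factors that occur in these components are at most $e^{2-n}$. Since $\psi(j)\geq\kappa|j|$, we get
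\begin{equation}
\label{eq:errors}
\|(-\Delta+V)\Phi\|_{L^2(\Omega)}+\|\Phi\|_{H^1(\w)}\leq C'n^2e^{-n}.
\end{equation}

We check the hypotheses of Proposition \ref{prop:carleman}. First, $\|Z\|\leq C(n/R)^2$. The commutator $[Z,Z^*]$ is diagonal with entries $\sigma_k^2-\sigma_{k-2}^2$, so its norm is at most $C(n/R)^4/n$. Second, $\widetilde M=\sum_lr_lG_l$, where
$$(G_lg)_j=d_l(j)g_{j+l},\qquad d_l(j)=e^{\psi(j+l)-\psi(j)}.$$
From $|\psi'|\leq\kappa$ and $|\psi''|\leq\kappa/n$ we get $d_l\leq e^{\kappa|l|}$ and $|d_l'|\leq\kappa|l|e^{\kappa|l|}/n$. The commutator $[G_l,G_p^*]$ is a weighted shift with weights
$$d_l(j)\,d_p(j+l-p)-d_l(j-p)\,d_p(j-p),$$
which are bounded by $2\kappa|l||p|e^{\kappa(|l|+|p|)}/n$. The decay of $r_l$ now gives $\|\widetilde M\|+\|\nabla\widetilde M\|\leq C$ and $\|[\widetilde M,\widetilde M^*]\|\leq C/n$. Consequently
$$\|V\|+\|\nabla V\|\leq C(n/R)^2,\qquad\|[V,V^*]\|\leq C(n/R)^4/n\leq C(n/R)^3.$$

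Proposition \ref{prop:carleman} thus applies with $\lambda=Cn/R$, and \eqref{eq:errors} gives $\|\Phi\|\leq C'n^2e^{C_1n/R-n}$. Since $\psi(j)\leq\kappa|j|+\kappa n$, it follows that
$$|f_k|_\kappa\leq C'n^2e^{-(1-\kappa-C_1/R)n}\quad\text{for }k=2n,\,2n+1.$$
Choose $R=\max\{1,8C_1\}$, and recall that $\kappa\leq1/8$. Then $|f_k|_\kappa\leq C'e^{-k/4}$ for all $k$. So the Taylor series of $v^+$ at $t_1$ converges in the norm $|\cdot|_\kappa$ on a disc of radius $e^{1/4}R>5R/4$. This disc contains the closed disc of radius $R/4$ about $t_0$. The same argument applies to $v^-$ at $t_0-iR$. Cauchy's estimates for $v=v^++v^-$ give \eqref{eq:analytic} with $\delta=R/4$. \hfill$\Box$

\subsection{The Tataru--H\"ormander--Robbiano--Zuily Theorem \cite{Tataru,Hormander,RobbianoZuily}}
\label{appd:tataru}
We use the following special case; see \cite[Sec.~1.2]{LaurentLeautaud} for this formulation. Let $P$ be a second-order differential operator on an open subset of $\mathbb{R}^k\times\mathbb{R}^d$, with smooth coefficients that are independent of the first $k$ variables. Suppose that its principal symbol $p$ is real, and definite on the covectors $(0,\xi)$, $\xi\in\mathbb{R}^d$. Let $F$ be a smooth real function with $p(z_0,dF(z_0))\neq0$. If a smooth solution of $PW=0$ vanishes on $\{F<F(z_0)\}$ near $z_0$, then it vanishes in a neighborhood of $z_0$.

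\end{document}
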